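# A Győri–Lovász Theorem for Packing Arborescences with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a matroid-based packing, arborescences grown from $q$ roots cover every vertex by a base of a rank-$k$ matroid on the roots. Earlier work decides when such a packing exists and finds one of minimum weight, but it does not control the sizes of the arborescences. For distinct roots and a loopless matroid, we prove that in a sufficiently connected digraph the sizes can be prescribed, subject only to the necessary counting inequalities. If the arborescences may share arcs, then $q$-connectivity suffices; the rank-one case for undirected graphs is the Győri–Lovász theorem. For arc-disjoint arborescences, connectivity $kq^2(q+1)/2$ suffices, and a bi-set form of this hypothesis also allows a matroid restriction on the arcs entering each vertex. The proof is topological and does not give a polynomial algorithm.

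## 1 Introduction

We consider a loopless digraph $D=(V+s,A)$, possibly with parallel arcs, in which no arc enters $s$. The set of *root arcs*, those leaving $s$, is denoted by $S$, and the head of $a\in S$ by $v_a$. Let $\mathcal M=(S,r)$ be a matroid with closure operator $\mathrm{cl}$. Throughout the paper,

$$n=|V|,\qquad q=|S|,\qquad k=r(S),$$

and we assume that **$\mathcal M$ is loopless, the vertices $v_a$ are distinct, and $n>q\ge1$.**

For $X\subseteq V$, let $S(X)=\{a\in S: v_a\in X\}$. A *bi-set* is a pair $\mathsf X=(X_O,X_I)$ with $X_I\subseteq X_O\subseteq V$, and we put $\omega(\mathsf X)=|X_O\setminus X_I|$. For $B\subseteq A\setminus S$, let $\partial^B(\mathsf X)$ be the set of arcs of $B$ from $V\setminus X_O$ to $X_I$. These arcs *enter* $\mathsf X$. We omit $B$ when $B=A\setminus S$, and we identify a set $X$ with $(X,X)$. A digraph is *$t$-connected* if it has more than $t$ vertices and stays strongly connected after the deletion of fewer than $t$ vertices.

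Let $\mathcal M_2=(A\setminus S,r_2)$ be a direct sum of matroids, one on $\partial(v)$ for each $v\in V$. Consider a family $(T_a)_{a\in S}$, where $T_a$ is an arborescence rooted at $s$ whose only root arc is $a$. The family is

- *$\mathcal M$-based* if $\{a\in S: v\in V(T_a)\}$ is a base of $\mathcal M$ for every $v\in V$;
- a *packing* if its members are arc-disjoint;
- *$\mathcal M_2$-restricted* if the non-root arcs that it uses are independent in $\mathcal M_2$.

Its *size vector* $\mu\in\mathbb Z^S$ is given by $\mu(a)=|V(T_a)-s|$.

Durand de Gevigney, Nguyen and Szigeti [6] proved the following.

**Theorem 1.1.** *$D$ has an $\mathcal M$-based packing if and only if $|\partial(X)|\ge k-r(S(X))$ for all nonempty $X\subseteq V$.*

Cs. Király and Szigeti [14] extended this to $\mathcal M_2$-restricted and reachability-based packings. Szigeti and Tanigawa [18] solved the weighted problem through matroids induced by bi-set functions. These results determine which arc sets carry a packing, but not how the vertices can be divided among the arborescences.

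For $k=1$ the arborescences partition $V$, and prescribing their sizes is NP-hard in general [7]. Under a connectivity assumption, however, there is a complete answer, due to Győri [12] and Lovász [16].

**Theorem 1.2.** *Let $v_1,\dots,v_q$ be distinct vertices of a $q$-connected graph on $n$ vertices, and let $\mu_1,\dots,\mu_q$ be positive integers with sum $n$. Then the vertex set has a partition into connected sets $V_1,\dots,V_q$ with $v_i\in V_i$ and $|V_i|=\mu_i$.*

We extend this theorem to every loopless matroid. A base containing $a$ has at most $r(Y)-1$ elements in $Y$ whenever $a\in \mathrm{cl}(Y)\setminus Y$. Hence the size vector of an $\mathcal M$-based family satisfies

$$\mu(S)=kn,\qquad \mu(Y)\le n\,r(Y)-|\mathrm{cl}(Y)\setminus Y|\quad(\forall Y\subseteq S).\tag{1}$$

Call $\mu\in\mathbb Z^S$ *admissible* if it satisfies (1).

**Theorem 1.3.** *If $D-s$ is $q$-connected, then every admissible vector is the size vector of an $\mathcal M$-based family.*

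The next theorem makes the arborescences arc-disjoint. Put $\kappa=kq(q+1)/2$.

**Theorem 1.4.** *Suppose that*

$$r_2(\partial(\mathsf X))+\omega(\mathsf X)\ge\kappa\,|S\setminus S(X_O)|\quad\text{for all bi-sets }\mathsf X\text{ with }X_I\ne\emptyset.\tag{2}$$

*Then every admissible vector is the size vector of an $\mathcal M$-based $\mathcal M_2$-restricted packing. In particular, if $D-s$ is $q\kappa$-connected, then every admissible vector is the size vector of an $\mathcal M$-based packing.*

For undirected graphs we obtain the following.

**Corollary 1.5.** *Let $\Gamma$ be a simple graph on $V$ and let $\mu$ be admissible. If $\Gamma$ is $q$-connected, then it contains trees $(T_a)_{a\in S}$ such that $T_a$ contains $v_a$ and has $\mu(a)$ vertices, and the trees containing any one vertex are indexed by a base of $\mathcal M$. There is an absolute constant $c_0$ such that the trees can be chosen edge-disjoint if $\Gamma$ is $c_0kq^4$-connected.*

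For the uniform matroid of rank $k$, condition (1) says that $\mu(S)=kn$ and $1\le\mu(a)\le n$. Thus a $q$-connected graph can be covered exactly $k$ times by $q$ connected sets with prescribed roots and any such sizes. The case $k=1$ is Theorem 1.2.

The connectivity $q$ cannot be lowered in rank one, and for the uniform matroid it is within $k-1$ of the best possible value (Proposition 4.3). We do not claim that the bounds for disjoint arborescences are sharp. Their main feature is that they do not depend on $n$. Condition (2) is stronger than the condition of Theorem 1.1, so Theorem 1.4 does not contain that theorem.

The closest earlier results that we know are Theorem 1.2 and its vertex-weighted version [5], both of rank one. Bérczi and Frank [1] prescribed the numbers of arcs in spanning branchings whose roots are free. For matroid-based packings, Hörsch, Peyrille and Szigeti [13] controlled the number of arborescences. Fortier et al. [9] showed that asking for spanning arborescences makes the problem NP-complete.

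Our approach has three steps. The admissible vectors are the integer points of a polytope $Z$, and each face of $Z$ gives a matroid. For each face we grow arborescences that respect this matroid, and we show that the nearly finished configurations form a highly connected complex. A degree argument then places $\mu$ in the image of one simplex, and matroid union rounds that simplex to a packing.

The use of a highly connected complex of arborescences and a degree argument is due to Lovász [16]. Björner, Korte and Lovász [4] extended the connectivity argument to greedoids. We add a growth process in which vertices collect independent sets, its compatibility with all faces of $Z$, and the rounding step.

Section 3 treats the case in which the arcs are divided into $k$ well-connected layers. Section 4 reduces Theorem 1.4 to that case.

## 2 Polytopes and Complexes

### 2.1 The polytope of size vectors

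We use the following theorem of Edmonds [8]; see also [17, Chapters 44 and 46].

**Theorem 2.1.** *Let $\mathcal N_1,\dots,\mathcal N_t$ be matroids on $S$, and let $f$ be the sum of their rank functions. The Minkowski sum of their base polytopes is*

$$\{x\in\mathbb R^S: x(S)=f(S),\ x(Y)\le f(Y)\ \ \forall Y\subseteq S\}.$$

*Each of its integer points equals $\sum_i\chi_{B_i}$ for some bases $B_i$ of $\mathcal N_i$.*

If some base $B$ of $\mathcal M$ satisfies $I\subseteq B\subseteq J$, then all such bases form the bases of a matroid on $S$. We identify bases with their characteristic vectors.

For $v\in V$, let $Z_v$ be the convex hull of the bases of $\mathcal M$ that contain $S(\{v\})$, and put $Z=\sum_{v\in V}Z_v$. The maximum of $x(Y)$ over $Z_v$ is $r(Y)-1$ if $v=v_a$ with $a\in\mathrm{cl}(Y)\setminus Y$, and it is $r(Y)$ otherwise. By Theorem 2.1, the admissible vectors are exactly the integer points of $Z$.

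Faces are always nonempty, and $Z$ is a face of itself. If the face $G$ of $Z$ maximizes a weight vector $w$, then $G=\sum_vG_v$, where $G_v$ is the face of $Z_v$ maximizing $w$. The set $G_v$ consists of all points $x_v$ that occur in a representation $x=\sum_ux_u$ with $x\in G$ and $x_u\in Z_u$. Hence it does not depend on $w$, and $G'\subseteq G$ implies $G'_v\subseteq G_v$.

Since $n>q$, some vertex $v$ is entered by no root arc. The vertices of the corresponding $G_v$ are the maximum weight bases of $\mathcal M$, and they are the bases of a matroid $\mathcal M_G$ on $S$. Let $L_G$ be the set of loops of $\mathcal M_G$. If $G'\subseteq G$, then every base of $\mathcal M_{G'}$ is a base of $\mathcal M_G$, and so $L_G\subseteq L_{G'}$.

**Lemma 2.2.** *Let $G$ be a face of $Z$, $B$ a base of $\mathcal M_G$, and $a\in S$.*

*(a) Some vertex of $G_{v_a}$ is a subset of $B+a$. In particular, if $a\in B$, then $B$ is a vertex of $G_{v_a}$.*

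*(b) $\dim G\le q-|L_G|-1$.*

*Proof.* Let $G$ maximize $w$.

(a) Choose a vertex $B'$ of $G_{v_a}$ with $|B'\cap B|$ maximum. Suppose that $c\in B'\setminus(B+a)$. By symmetric exchange, there is $b\in B\setminus B'$ such that $B'-c+b$ and $B-b+c$ are bases of $\mathcal M$. Since $B$ has maximum weight, $w(c)\le w(b)$. Thus $B'-c+b$ is also a vertex of $G_{v_a}$, contradicting the choice of $B'$.

(b) Let $c\in L_G$ and $v\neq v_c$, and suppose that a vertex $B'$ of $G_v$ contains $c$. As $c\notin B$, there is again $b\in B\setminus B'$ such that $B'-c+b$ and $B-b+c$ are bases. The latter contains $c$, so it does not have maximum weight, and $w(c)<w(b)$. Then $B'-c+b$ lies in $Z_v$ and is heavier than $B'$, a contradiction.

Hence every $x\in G$ satisfies $x(c)=1$ for all $c\in L_G$, as well as $x(S)=kn$. Since $L_G\neq S$, these equations are independent. □

### 2.2 Topological tools

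A space is *$m$-connected* if every continuous map into it from a sphere of dimension at most $m$ extends to the ball. In particular, $(-1)$-connected means nonempty. This use of the word applies only to spaces and posets, not to digraphs.

A finite poset is identified with its order complex. We need three standard facts [3].

- The join of $t$ nonempty finite sets of points is $(t-2)$-connected.
- Two order-preserving maps $f,g$ between posets are homotopic if $f(x)\le g(x)$ for all $x$.
- The following form of the nerve theorem holds [3, Theorem 10.6].

**Theorem 2.3.** *Let a finite simplicial complex $\Delta$ be the union of subcomplexes $\Delta_i$. Suppose that every nonempty intersection of one or more of the $\Delta_i$ is $m$-connected, and that the nerve of the family is $m$-connected. Then $\Delta$ is $m$-connected.*

We apply this to covers of a poset by down-sets. For down-sets, taking order complexes commutes with unions and intersections.

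**Lemma 2.4.** *A continuous map $\varphi:Z\to Z$ with $\varphi(G)\subseteq G$ for every face $G$ is surjective.*

*Proof.* We may assume that $\dim Z\geq1$. The straight-line homotopy shows that $\varphi$ restricts to a self-map of the relative boundary that is homotopic to the identity. If $\varphi$ missed a relative interior point, radial projection from that point would extend this self-map to all of $Z$, which is impossible. As the image is closed, it equals $Z$. □

## 3 Prescribed Sizes: Layered Case

This section proves the following theorem, from which our other existence results are derived.

**Theorem 3.1.** *Let $A_1,\dots,A_k$ be disjoint subsets of $A\setminus S$. Suppose that:*

*(L1) for every $j$, every $a\in S$ and every $W\subseteq V-v_a$ with $|W|<q$, all vertices of $(V,A_j)-W$ are reachable from $v_a$;*

*(L2) for every $U\subseteq V$ with $|U|<q$ and every $v\in U$, either some vertex of $V\setminus U$ sends at least $k$ arcs to $v$, or more than $(k-1)q$ arcs go from $V\setminus U$ to $v$.*

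*Then every admissible vector is the size vector of an $\mathcal M$-based packing.*

### 3.1 Growing the arborescences

A *move* is a pair $(e,a)\in (A_1\cup\dots\cup A_k)\times S$. It stands for adding the arc $e$ to $T_a$, and its *head* is the head of $e$. For a set $P$ of moves, put

$$S_P(v)=S(\{v\})\cup\{a:\ (e,a)\in P\text{ for some arc }e\text{ with head }v\}.$$

Fix a face $G$ of $Z$. The vertices $v_a$ with $a\in L_G$ are *blocked*. A move $(e,a)$, where $e$ goes from $u$ to $v$, is an *option* at $P$ if

- $v$ is not blocked and $a\in S_P(u)\setminus S_P(v)$;
- $S_P(v)+a$ is independent in $\mathcal M_G$;
- $e\in A_j$ for $j=|S_P(v)|+1$.

A *$G$-state* is a set of moves obtained from $\emptyset$ by repeatedly adding an option.

In a state $P$, the moves with head $v$ use one arc from each layer $A_j$ with $|S(\{v\})|<j\le|S_P(v)|$. So no arc is used twice. Together with the root arcs, $P$ therefore gives arc-disjoint arborescences, and the one with root arc $a$ spans $s$ and $\{v:a\in S_P(v)\}$. For unblocked $v$, the set $S_P(v)$ is independent in $\mathcal M_G$.

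A set of options at $P$ is *compatible* if their heads are distinct.

**Lemma 3.2.** *Let $P$ be a $G$-state.*

*(a) If $\sigma$ is a compatible set of options at $P$ and $\sigma'\subseteq\sigma$, then $P\cup\sigma'$ is a $G$-state, and the members of $\sigma\setminus\sigma'$ are options at it.*

*(b) No $G$-state contains two options at $P$ with the same head.*

*(c) Every $G$-state $Q\supsetneq P$ contains an option at $P$.*

*Proof.* An option remains an option when a move with a different head is added, which gives (a). Options at $P$ with the same head use the same layer, which gives (b).

For (c), take an order in which $Q$ is built. Let $(e,a)$ be its first move outside $P$, and let $Q'\subseteq P$ be the set of earlier moves. Say that $e\in A_j$ goes from $u$ to $v$. The state $P$ has no move with head $v$ in layer $A_j$, and hence none in a later layer. Thus $S_P(v)=S_{Q'}(v)$. Also $a\in S_{Q'}(u)\subseteq S_P(u)$. So $(e,a)$ is an option at $P$. □

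Let $U_G(P)$ be the set of vertices $v$ that are blocked or have $|S_P(v)|<k$. The state $P$ is *late* if $|U_G(P)|<q$. A state containing a late state is late.

**Lemma 3.3.** *If a $G$-state $P$ is not late, then the options at $P$ have at least $\dim G+1$ distinct heads.*

*Proof.* Let $W$ consist of the blocked vertices and the heads of the options at $P$. By Lemma 2.2(b), it suffices to show that $|W|\ge q$.

Suppose not. Then $U_G(P)\setminus W\ne\emptyset$. Choose $v\in V\setminus W$ with $|S_P(v)|$ minimum, say $|S_P(v)|=j-1$. Then $j\le k$. Let $F$ be the closure of $S_P(v)$ in $\mathcal M_G$, and take $a\in S\setminus F$. We have $S_P(v_a)\not\subseteq F$, so $v_a\ne v$.

By (L1), $A_j$ contains a path from $v_a$ to $v$ that avoids $W-v_a$. Some arc $e$ of this path goes from a vertex $u$ with $S_P(u)\not\subseteq F$ to a vertex $x$ with $S_P(x)\subseteq F$. Then $x\notin W$, so $S_P(x)$ is independent in $\mathcal M_G$ and has at least $j-1$ elements. It therefore has exactly $j-1$ elements and spans $F$. For any $b\in S_P(u)\setminus F$, the move $(e,b)$ is an option with head $x$. This contradicts $x\notin W$. □

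### 3.2 The complex of late states

A *$G$-cube* is a pair $(P,Q)$ such that $P$ is a late $G$-state, $P\subseteq Q$, and $Q\setminus P$ is a compatible, possibly empty, set of options at $P$. Order the $G$-cubes by

$$(P',Q')\le(P,Q)\iff P\subseteq P'\text{ and }Q'\subseteq Q,$$

and call the resulting poset $\mathcal K(G)$. By Lemma 3.2(a), if $(P,Q)$ is a cube and $P\subseteq P'\subseteq Q'\subseteq Q$, then $(P',Q')$ is a cube.

**Lemma 3.4.** *$\mathcal K(G)$ is $(\dim G-1)$-connected.*

*Proof.* Put $m=\dim G-1$. For a $G$-state $R$, let

$$\mathcal K_R=\{(P,Q)\in\mathcal K(G):R\subseteq P\}.$$

This is a down-set. We show by downward induction on $|R|$ that it is $m$-connected. The case $R=\emptyset$ is the lemma.

Let $O$ be the set of options at $R$, and let $\emptyset\ne\sigma\subseteq O$. By Lemma 3.2(a) and (b),

$$\bigcap_{o\in\sigma}\mathcal K_{R+o}=\begin{cases}\mathcal K_{R\cup\sigma}&\text{if $\sigma$ is compatible,}\\ \emptyset&\text{otherwise.}\end{cases}\tag{3}$$

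In the first case the intersection is $m$-connected by induction, and in particular nonempty. By Lemma 3.2(c), the down-sets $\mathcal K_{R+o}$ cover all cubes $(P,Q)\in\mathcal K_R$ with $P\ne R$.

First suppose that $R$ is not late. Then these down-sets cover $\mathcal K_R$. By (3), their nerve is the join, over all heads of options, of the discrete sets of options with that head. By Lemma 3.3 the join has at least $m+2$ factors, so it is $m$-connected. Theorem 2.3 applies.

Now suppose that $R$ is late. Complete the cover by the down-set

$$\mathcal C=\{(P,Q)\in\mathcal K_R:\ Q\setminus R\text{ is a compatible subset of }O\},$$

which contains every cube with $P=R$. Let $\sigma\subseteq O$ be compatible, possibly empty, and put $R'=R\cup\sigma$. The poset $\mathcal C\cap\mathcal K_{R'}$ contains $(R',R')$, and within it we have

$$(P,Q)\le(R',Q)\ge(R',R').$$

So its identity map is homotopic to a constant map, and it is contractible.

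Thus all nonempty intersections in the enlarged cover are $m$-connected, and its nerve is a cone with apex $\mathcal C$. Theorem 2.3 applies again. This case also starts the induction, because a state without options is late by Lemma 3.3. □

We next complete each cube to a point of $G$. Call $a\in S$ *plentiful* for $v$ at $P$ if at least $k$ arcs of $\partial(v)$ have a tail $u$ with $a\in S_P(u)$. Let $E_P(v)$ be the set of these elements. It can only grow when $P$ grows.

**Lemma 3.5.** *For every $G$-cube $(P,Q)$ and every $v\in V$, there is a vertex $B$ of $G_v$ with*

$$S_Q(v)\subseteq B\subseteq S_Q(v)\cup E_P(v).\tag{4}$$

*Proof.* Let $U=U_G(P)$. For every $u\in V\setminus U$, the set $S_P(u)=S_Q(u)$ is a base of $\mathcal M_G$. If $v\notin U$, take $B=S_Q(v)$. It is a vertex of $G_v$ by the definition of $\mathcal M_G$ and Lemma 2.2(a).

Let $v\in U$. We claim that $E_P(v)$ contains a base of $\mathcal M_G$. If some $u\in V\setminus U$ sends $k$ arcs to $v$, then $S_P(u)$ is such a base. Otherwise (L2) gives more than $(k-1)q$ arcs from $V\setminus U$ to $v$. Suppose that $E_P(v)$ lies in a hyperplane $H$ of $\mathcal M_G$. For the tail $u$ of each of these arcs, $S_P(u)$ contains an element of $S\setminus H$. One element occurs for at least $k$ of the arcs, so it is plentiful, a contradiction.

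If $v$ is not blocked, extend $S_Q(v)$ to a base of $\mathcal M_G$ using elements of $E_P(v)$. If $v=v_a$ is blocked, then $S_Q(v)=\{a\}$, and we apply Lemma 2.2(a) to a base of $\mathcal M_G$ inside $E_P(v)$. □

### 3.3 Reaching the prescribed sizes

*Proof of Theorem 3.1.* Let $G'\subseteq G$ be faces of $Z$. Independent sets of $\mathcal M_{G'}$ are independent in $\mathcal M_G$, and $L_G\subseteq L_{G'}$. So options, states and late states for $G'$ have the same property for $G$. Hence $\mathcal K(G')\subseteq\mathcal K(G)$.

Consider the poset

$$\mathcal K=\{(G,\tau): G\text{ is a face of }Z,\ \tau\in\mathcal K(G)\}$$

with the componentwise order. Let $\mathcal K_{\le G}$ consist of its elements $(G',\tau)$ with $G'\subseteq G$. The map $(G',\tau)\mapsto(G,\tau)$ is an order-preserving retraction of $\mathcal K_{\le G}$ onto a copy of $\mathcal K(G)$, and it dominates the identity. By Lemma 3.4, $\mathcal K_{\le G}$ is therefore $(\dim G-1)$-connected.

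Extending over the faces in order of dimension, we obtain a continuous map

$$f:Z\to\mathcal K\quad\text{with}\quad f(G)\subseteq\mathcal K_{\le G}\quad\text{for every face }G.$$

For each $(G,\tau)\in\mathcal K$, choose bases $B_v(G,\tau)$ by Lemma 3.5, and put

$$g(G,\tau)=\sum_{v\in V}\chi_{B_v(G,\tau)}\in G.$$

Extend $g$ affinely to the simplices of $\mathcal K$. By convexity, $g(\mathcal K_{\le G})\subseteq G$. Lemma 2.4 shows that $g\circ f$ is surjective.

Let $\mu$ be admissible. Then $\mu\in Z$, so there are a chain $(G_0,\tau_0)<\dots<(G_t,\tau_t)$ and coefficients $\lambda_i\ge0$ with sum one such that

$$\mu=\sum_{v\in V}\ \sum_{i=0}^t\lambda_i\,\chi_{B_v(G_i,\tau_i)}.\tag{5}$$

Write $\tau_i=(P_i,Q_i)$. Then $P_t\subseteq\dots\subseteq P_0\subseteq Q_0\subseteq\dots\subseteq Q_t$. Define

$$I_v=S_{P_0}(v),\qquad J_v=S_{Q_t}(v)\cup E_{P_0}(v).$$

By (4), each $B_v(G_i,\tau_i)$ is a base of $\mathcal M$ between $I_v$ and $J_v$. By (5) and Theorem 2.1, there are bases $B_v$ of $\mathcal M$ with

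$$I_v\subseteq B_v\subseteq J_v\quad(\forall v\in V),\qquad \mu=\sum_{v\in V}\chi_{B_v}.$$

It remains to realize these bases. Start with the arc-disjoint arborescences given by $P_0$. For each $v$ and each $a\in B_v\setminus I_v$, we attach $v$ to $T_a$ by an unused arc whose tail $u$ satisfies $a\in S_{P_0}(u)$.

First treat the elements $a\in (B_v\setminus I_v)\cap S_{Q_t}(v)$. For such an element, $Q_t\setminus P_0$ contains a move $(e,a)$ with head $v$. This move is an option at $P_t\subseteq P_0$, so the tail of $e$ is as required. The arc $e$ is unused because $Q_t\supseteq P_0$ uses no arc twice.

Every remaining $a\in B_v\setminus I_v$ is plentiful for $v$ at $P_0$, so there are at least $k$ suitable arcs. When $a$ is treated, at most $k-1$ arcs with head $v$ have been used. One suitable arc is therefore free.

In the resulting packing, $v$ lies in $T_a$ exactly when $a\in B_v$. It is $\mathcal M$-based and has size vector $\mu$. □

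*Proof of Theorem 1.3.* Replace every non-root arc by $k$ parallel copies, and let $A_j$ consist of the $j$-th copies. Condition (L1) follows from $q$-connectivity. Each vertex has at least $q$ in-neighbours in $V$, so the first alternative of (L2) holds. Apply Theorem 3.1 and replace each copy by its original arc. □

## 4 Prescribed Sizes: Matroid-restricted Case

### 4.1 Reducing to the layered case

Inclusion, union and intersection of bi-sets are taken componentwise. In this subsection all bi-sets have nonempty inner set.

For $B\subseteq A\setminus S$, the function $\mathsf X\mapsto r_2(\partial^B(\mathsf X))$ is submodular. To see this, consider the arcs with one head $v$. If $v\in X_I\cap Y_I$, the inequality is the submodularity of $r_2$. If $v$ lies in only one of the two inner sets, it is the monotonicity of $r_2$. In particular, $|\partial^B(\mathsf X)|$ is submodular. The functions $\omega(\mathsf X)$ and $c(X_O)$, for $c:V\to\mathbb Z_{\ge0}$, are modular.

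We first remove the matroid restriction. Statements of this kind are familiar from [2, 10, 14], and we include a proof of the form needed here.

**Lemma 4.1.** *Let $c:V\to\mathbb Z_{\ge0}$, and put $\phi_B(\mathsf X)=r_2(\partial^B(\mathsf X))+\omega(\mathsf X)+c(X_O)$. If $B$ is inclusionwise minimal subject to $\phi_B(\mathsf X)\ge c(V)$ for all $\mathsf X$, then $B$ is independent in $\mathcal M_2$.*

*Proof.* Suppose that $B$ contains a circuit $C$. Its arcs have a common head $v$. Call $\mathsf X$ *tight* if $v\in X_I$ and $\phi_B(\mathsf X)=c(V)$. By submodularity, tight bi-sets are closed under union and intersection.

By minimality, each $e\in C$ enters a tight bi-set $\mathsf X^e$ with $\phi_{B-e}(\mathsf X^e)=c(V)-1$. In particular, $C\not\subseteq\partial^B(\mathsf X^e)$.

Among the tight bi-sets $\mathsf Y$ with $C\not\subseteq\partial^B(\mathsf Y)$, choose one entered by the largest number of arcs of $C$. Take $e\in C\setminus\partial^B(\mathsf Y)$ and put $\mathsf X=\mathsf X^e$. By the choice of $\mathsf Y$, all of $C$ enters $\mathsf X\cap\mathsf Y$. Moreover, $e$ does not enter $\mathsf X\cup\mathsf Y$. So deleting $e$ changes neither of their values, and

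$$2c(V)-1=\phi_{B-e}(\mathsf X)+\phi_{B-e}(\mathsf Y)\ge\phi_{B-e}(\mathsf X\cap\mathsf Y)+\phi_{B-e}(\mathsf X\cup\mathsf Y)=2c(V),$$

a contradiction. □

An arc set $H$ is *$j$-connected from $z\in V$* if $|\partial^H(\mathsf X)|+\omega(\mathsf X)\ge j$ whenever $z\notin X_O$. The next lemma raises this connectivity by one at a bounded cost to the remaining arcs. Its proof adapts Lovász's minimal tight set argument [15] to bi-sets.

**Lemma 4.2.** *Let $j\ge1$, $z\in V$ and $c:V\to\mathbb Z_{\ge0}$, and put $c'=c+j\chi_z$. Let $H,B\subseteq A\setminus S$ be disjoint. Suppose that $H$ is $(j-1)$-connected from $z$ and*

$$|\partial^B(\mathsf X)|+\omega(\mathsf X)+c'(X_O)\ge c'(V)\qquad(\forall\mathsf X).\tag{6}$$

*Then there is $J\subseteq B$ such that $H\cup J$ is $j$-connected from $z$ and*

$$\psi_J(\mathsf X):=|\partial^{B\setminus J}(\mathsf X)|+\omega(\mathsf X)+c(X_O)\ge c(V)\qquad(\forall \mathsf X).\tag{7}$$

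*Proof.* For $J\subseteq B$, call $\mathsf Y$ *deficient* if $z\notin Y_O$ and $|\partial^{H\cup J}(\mathsf Y)|+\omega(\mathsf Y)=j-1$. Choose $J$ maximal such that (7) holds and no head of an arc of $J$ lies in the inner set of a deficient bi-set. The empty set has both properties. We show that no bi-set is deficient.

Suppose otherwise, and let $\mathsf Y$ be a maximal deficient bi-set. Then $\omega(\mathsf Y)\le j-1$. By submodularity, the union of two deficient bi-sets with intersecting inner sets is deficient. So every deficient bi-set whose inner set meets $Y_I$ is contained in $\mathsf Y$.

Call $\mathsf X$ *tight* if $\psi_J(\mathsf X)=c(V)$. Since $(V,V)$ is tight, we can choose a minimal tight $\mathsf X$ with $X_I\cap Y_I\ne\emptyset$. No arc of $J$ has its head in $Y_I$, and $z\notin Y_O$. Hence (6) gives $\psi_J(\mathsf X\cap\mathsf Y)\ge c(V)+j$.

Let $p$ be the number of arcs of $B\setminus J$ from $X_O\setminus Y_O$ to $X_I\cap Y_I$. Every other arc of $B\setminus J$ that enters $\mathsf X\cap\mathsf Y$ also enters $\mathsf X$. Therefore

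$$\psi_J(\mathsf X\cap\mathsf Y)\le\psi_J(\mathsf X)+\omega(\mathsf Y)+p\le c(V)+j-1+p.$$

Thus $p\ge1$. Let $e$ be one of these $p$ arcs.

If $e$ entered a tight bi-set $\mathsf X'$, then $\mathsf X\cap\mathsf X'$ would be tight. Its inner set would contain the head of $e$, and its outer set would miss the tail of $e$. This contradicts the minimality of $\mathsf X$. So $J+e$ satisfies (7).

Every deficient bi-set whose inner set contains the head of $e$ lies in $\mathsf Y$. It is therefore entered by $e$, and it is no longer deficient for $J+e$. No new deficient bi-set arises. Hence $J+e$ has both required properties, contradicting the maximality of $J$. □

*Proof of Theorem 1.4.* Let $c(v_a)=\kappa$ for $a\in S$, and let $c$ be zero elsewhere. By (2) and Lemma 4.1, there is an $\mathcal M_2$-independent set $B\subseteq A\setminus S$ with

$$|\partial^B(\mathsf X)|+\omega(\mathsf X)+c(X_O)\ge c(V)\qquad(\forall\mathsf X).\tag{8}$$

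Every packing in $(V+s,B\cup S)$ is $\mathcal M_2$-restricted. We verify the hypotheses of Theorem 3.1 in this digraph.

For each pair $(a,i)\in S\times\{1,\dots,k\}$ in turn, start with $H=\emptyset$ and apply Lemma 4.2 with $z=v_a$ for $j=1,\dots,q$. Each application moves some unused arcs into $H$ and lowers $c(v_a)$ by $j$. Inequality (8) is preserved for the unused arcs and the current $c$. The total decrease at $v_a$ is $k(1+\dots+q)=\kappa$, so $c$ stays nonnegative.

We obtain disjoint sets $H_{a,i}\subseteq B$ such that $H_{a,i}$ is $q$-connected from $v_a$. Put $A_i=\bigcup_{a\in S}H_{a,i}$.

For (L1), let $W\subseteq V-v_a$ with $|W|<q$. Let $X$ be the set of vertices of $(V,H_{a,i})-W$ that are not reachable from $v_a$. No arc of $H_{a,i}$ enters $(X\cup W,X)$. As $H_{a,i}$ is $q$-connected from $v_a$, it follows that $X=\emptyset$.

For (L2), let $v\in U\subseteq V$ with $|U|<q$. Some $v_a$ lies outside $U$. Applying (8), with the original $c$, to $(U,\{v\})$ shows that the number of arcs of $B$ from $V\setminus U$ to $v$ is at least

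$$\kappa-(|U|-1)\ge kq-(q-2)>(k-1)q.$$

Theorem 3.1 now gives the first assertion.

For the second, let $\mathcal M_2$ be free and let $D-s$ be $q\kappa$-connected. If $X_O=V$, the right side of (2) is zero. Otherwise Menger's theorem gives $q\kappa$ internally disjoint paths from a vertex of $V\setminus X_O$ to a vertex of $X_I$. Each uses an arc of $\partial(\mathsf X)$ or a vertex of $X_O\setminus X_I$. So (2) holds. □

### 4.2 Undirected graphs and a lower bound

Garamvölgyi, Jordán, Cs. Király and Villányi [11] proved that there is an absolute integer constant $c_1$ with the following two properties.

- Every $c_1td^2$-connected simple graph has $t$ edge-disjoint $d$-connected spanning subgraphs.
- Every $c_1d^2$-connected simple graph has a $d$-connected orientation.

*Proof of Corollary 1.5.* For the first assertion, replace each edge by two opposite arcs, add the root arcs, and apply Theorem 1.3.

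For the second, take $c_0=c_1^3$. Then $\Gamma$ has $k$ edge-disjoint $c_1q^2$-connected spanning subgraphs. Give each a $q$-connected orientation, and let $A_1,\dots,A_k$ be the resulting arc sets. They satisfy (L1).

Their union has no parallel arcs, and all its in-degrees are at least $kq$. So, for $v\in U$ and $|U|<q$, at least $kq-(q-2)$ arcs go from $V\setminus U$ to $v$. This gives (L2). Each edge of $\Gamma$ is represented by at most one arc, so the packing from Theorem 3.1 consists of edge-disjoint trees once $s$ is deleted. □

**Proposition 4.3.** *Let $C$ be a cocircuit of $\mathcal M$ with $|C|\ge2$. There are a $(|C|-1)$-connected graph, distinct roots and an admissible vector for which the trees of Corollary 1.5 do not exist, even if they may share edges.*

*Proof.* Fix $z\in C$. Take a complete bipartite graph with one side $\{v_a:a\in C-z\}$. Let the other side $V'$ have $q+1$ vertices and contain the remaining roots.

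For each vertex $v$, choose a base $I_v$ of the hyperplane $S\setminus C$ that contains $S(\{v\})\setminus C$. Put $B_{v_a}=I_{v_a}+a$ for $a\in C-z$, and $B_v=I_v+z$ for $v\in V'$. The vector $\mu=\sum_v\chi_{B_v}$ is admissible, and it satisfies $\mu(C)=n$ and $\mu(z)=|V'|$.

Every base meets $C$. So in a family with size vector $\mu$, each vertex lies in exactly one tree indexed by $C$. Hence $T_z$ avoids the vertices $v_a$ with $a\in C-z$, and its vertex set is $V'$. This is impossible, since $V'$ spans no edge. □

The uniform matroid of rank $k$ has cocircuits of size $q-k+1$. For this matroid, the least connectivity that suffices in Theorem 1.3 therefore lies between $q-k+1$ and $q$.

We leave open whether connectivity linear in $q$ suffices for packings, and whether the families and packings of this paper can be found in polynomial time.

## References

[1] K. Bérczi, A. Frank, Supermodularity in unweighted graph optimization I: Branchings and matchings, Math. Oper. Res., 43 (2018) 726–753.

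[2] A. Bernáth, T. Király, Blocking optimal $k$-arborescences, Proc. 27th ACM-SIAM Symposium on Discrete Algorithms, 2016, 1682–1694.

[3] A. Björner, Topological methods, in: Handbook of Combinatorics, Elsevier, 1995, 1819–1872.

[4] A. Björner, B. Korte, L. Lovász, Homotopy properties of greedoids, Adv. Appl. Math., 6 (1985) 447–494.

[5] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta, (Almost) tight bounds and existence theorems for single-commodity confluent flows, J. ACM, 54 (2007), Article 16.

[6] O. Durand de Gevigney, V.-H. Nguyen, Z. Szigeti, Matroid-based packing of arborescences, SIAM J. Discrete Math., 27 (2013) 567–574.

[7] M. E. Dyer, A. M. Frieze, On the complexity of partitioning graphs into connected subgraphs, Discrete Appl. Math., 10 (1985) 139–153.

[8] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and their Applications, Gordon and Breach, 1970, 69–87.

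[9] Q. Fortier, Cs. Király, Z. Szigeti, S. Tanigawa, On packing spanning arborescences with matroid constraint, J. Graph Theory, 93 (2020) 230–252.

[10] A. Frank, Rooted $k$-connections in digraphs, Discrete Appl. Math., 157 (2009) 1242–1254.

[11] D. Garamvölgyi, T. Jordán, Cs. Király, S. Villányi, Highly connected orientations from edge-disjoint rigid subgraphs, Forum Math. Pi, 13 (2025).

[12] E. Győri, On division of graphs to connected subgraphs, in: Combinatorics (Keszthely, 1976), North-Holland, 1978, 485–494.

[13] F. Hörsch, B. Peyrille, Z. Szigeti, Matroid-reachability-based decomposition into arborescences, arXiv:2405.03270, 2024.

[14] Cs. Király, Z. Szigeti, Reachability-based matroid-restricted packing of arborescences, EGRES Technical Report TR-2016-19, 2016.

[15] L. Lovász, On two minimax theorems in graph, J. Combin. Theory Ser. B, 21 (1976) 96–103.

[16] L. Lovász, A homology theory for spanning trees of a graph, Acta Math. Acad. Sci. Hungar., 30 (1977) 241–251.

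[17] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[18] Z. Szigeti, S. Tanigawa, An algorithm for the problem of minimum weight packing of arborescences with matroid constraints, Technical Report METR 2017-14, University of Tokyo, 2017.
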